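# Minimax PAC Bounds for Exogenous MDPs with Temporally Correlated Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted Markov decision processes with an exogenous context revealed before each action. For i.i.d. contexts, known dynamics and $\varepsilon\le1$, Pla, Richard, Abeille and Perchet (2026a) solve policy evaluation (PE), best-value estimation (BVE) and best-policy extraction (BPE) with $\widetilde O(\beta^3/\varepsilon^2)$ offline samples, where $\beta=(1-\gamma)^{-1}$. They leave correlated contexts open. We strengthen their theorem in three ways. First, the context may follow any known recursion driven by i.i.d. innovations of unknown law, with no assumption on mixing, memory or cardinality. Second, with $S$ controlled states and $\varepsilon\le\beta^{1/3}$, BVE and BPE take $O(\beta^3\varepsilon^{-2}\log(2S/\delta))$ samples, and we prove a lower bound that matches up to a constant. Third, the rate holds for every $\varepsilon\le\beta$ up to powers of $\log\beta$. No sampling is needed at query time. As a consequence, the sample cost of $\ell$-step transition lookahead is bounded independently of $\ell$.

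## 1 Introduction

Information that reaches a controller from outside usually persists. A battery operator who sees a high electricity price expects a high price an hour later, and each wind forecast overlaps the previous one. Autoregressions, moving averages and sliding windows describe such signals in a common form: the next context is a function of the current one and of a fresh random innovation. We ask whether this memory makes learning more expensive when the function is known but the innovation law is not.

Without memory, the context can be averaged out, leaving one unknown value per controlled state. This is how Pla et al. (2026a) obtain bounds independent of the number of contexts. With memory, the continuation value depends on the context too. It may have infinitely many coordinates, so a union bound over them is unavailable. We show that the sample complexity nevertheless stays the same.

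### 1.1 Related work.

For tabular MDPs with a generative model, Azar et al. (2013) identified the cubic dependence on the horizon through a total-variance argument. Sidford et al. (2018) attained it for policies using variance reduction and subsolutions, and Li et al. (2024) covered all accuracies. Zurek and Chen (2026) determined the rate up to constants for nonadaptive sampling. Applied directly to our problem, these results count every state-context pair as a state.

Two tabular algorithms are close to ours. Jin et al. (2024) combine truncated updates with the recursive variance reduction of Nguyen et al. (2017). Our refinement stage is a one-sample variant of their scheme. Chen et al. (2026) reach all accuracies with a dyadic schedule, and certify a policy by maximizing over pessimistic iterates, as we also do. They move forward in time with fresh samples for each block. We insert midpoints from coarse to fine, in the manner of Hirschberg (1975), and share one batch among all blocks of a given length.

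Among exogenous models, Alharbi et al. (2024) treat known dynamics with independent additive disturbances. Maran et al. (2026) allow an unknown Markov context kernel, with regret that grows with the number of contexts. Pla et al. (2026b) study multi-step transition lookahead, a special case of our model.

### 1.2 Contribution.

The explicit form of Theorem 1 of Pla et al. (2026a), for i.i.d. contexts and $\varepsilon\le1$, is
$$
n_{\rm learn}=O\Big(\beta^3(\varepsilon^{-2}+k)\log\frac{2S\beta k}{\delta}\Big),
\qquad k=\lceil\log_2(2\beta/\varepsilon)\rceil .
$$
Our Theorem 1 allows correlated contexts and lowers this budget to $O(\beta^3\varepsilon^{-2}\log(2S/\delta))$. Proposition 1 shows that the remaining logarithm is necessary. The theorem also covers $1<\varepsilon\le\beta$. At constant relative accuracy it uses $\widetilde O(\beta)$ samples, where the earlier theorem gives $\widetilde O(\beta^3)$.

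Corollary 1 applies the result to multi-step lookahead. For unknown dynamics, Section 4 determines the offline/query tradeoff of PE up to constants. It treats BVE and BPE when the kernel has finitely many regimes, but we do not improve their bounds for an arbitrary unknown kernel.

## 2 Setting and objectives

### 2.1 Exogenous MDP with correlated contexts.

**Model.** The controlled state space $\mathcal X$ has $S$ elements and the action space $\mathcal A$ is finite. Contexts and innovations lie in arbitrary measurable spaces $\mathcal Z$ and $\mathcal W$, and all maps are measurable. The agent sees $(X_t,Z_t)$, chooses $A_t$ and earns a known reward $r(X_t,A_t,Z_t)\in[0,1]$. Then
$$
X_{t+1}\sim P(\cdot\mid X_t,A_t,Z_t),\qquad Z_{t+1}=f(Z_t,W_{t+1}),
$$
where $W_{t+1}\sim\mu$ is independent of the past and of $X_{t+1}$. The map $f$ is known and $\mu$ is unknown.

The choice $f(z,w)=w$ gives i.i.d. contexts. At the other extreme, $f$ may append $w$ to a stored history, so that rewards and transitions depend arbitrarily on all past innovations.

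**Policies and value functions.** A policy is a map $\pi:\mathcal X\times\mathcal Z\to\mathcal A$. For $\gamma\in[0,1)$, its expected discounted return from $(x,z)$ is $V^\pi(x,z)$, and $V^\star=\sup_\pi V^\pi$. We write $\beta=(1-\gamma)^{-1}$, and $c,C$ denote universal positive constants.

### 2.2 Learning objectives

We use the criterion of Pla et al. (2026a). An oracle call returns a draw from $\mu$ or, when $P$ is unknown, a draw from $P$ at a chosen triplet.

**Definition 1 (Decision-time PAC objectives).** An algorithm has complexity $(n_{\rm learn},m_{\rm query})$ if it makes at most $n_{\rm learn}$ calls before any query and at most $m_{\rm query}$ calls per query. It solves a task if, for every fixed $(x,z)$, the corresponding inequality holds with probability at least $1-\delta$:

1. *PE*, for a given $\pi$: $|\widehat{\mathcal V}^\pi(x,z)-V^\pi(x,z)|\le\varepsilon$.
2. *BVE*: $|\widehat{\mathcal V}^\star(x,z)-V^\star(x,z)|\le\varepsilon$.
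3. *BPE*: $V^\star(x,z)-V^{\widehat\Pi}(x,z)\le\varepsilon$, where $\widehat\Pi$ is the deterministic stationary policy formed by the answers to all queries.

## 3 Learning the Innovation Distribution with Known Dynamics

### 3.1 Method

We describe BVE and BPE, since PE needs only Monte Carlo rollouts. For bounded $v:\mathcal X\times\mathcal Z\to\mathbb R$, set
$$
q_v(x,a,z)=r(x,a,z)+\gamma\sum_{x'}P(x'\mid x,a,z)\,v(x',z),
$$
$$
T_wv(x,z)=\max_a q_v(x,a,f(z,w)),\qquad Tv=\mathbb E_{W\sim\mu}T_Wv .
$$
The fixed point of $T$ is the continuation value $U(x,z)=\mathbb E\,V^\star(x,f(z,W))$, and $V^\star=\max_aq_U$. The offline phase defines an estimate $v$ of $U$. Queries are answered without sampling by
$$
\widehat{\mathcal V}^\star(x,z)=\max_aq_v(x,a,z),\qquad
\widehat\Pi(x,z)\in\arg\max_aq_v(x,a,z), \tag{1}
$$
with a fixed tie-breaking rule.

We do not try to make $v$ accurate at all contexts at once. A policy can steer toward controlled states with large errors, but it cannot steer the context. It therefore suffices to take a maximum over $x$ and an average over the context path.

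### 3.2 Algorithm

The first stage seeks a subsolution $v\le Tv$ within distance $u\in[1,\beta]$ of $U$, failing with probability at most $\omega$ at each context. Let $H=2^J$ be the least power of two with $H\ge\beta\log(4\beta/u)$, and put
$$
\tau=\frac{u}{8(J+1)\beta^2},\quad
\eta=\frac{u}{24(J+1)H},\quad
p=\log\frac{3H}{\omega},\quad
N=\Big\lceil\frac{p+\log S}{\tau\eta}\Big\rceil .
$$
Note that $N\ge H$. The stage uses two devices. One is the slightly convex map
$$
\phi(y)=y-\tau y(2\beta-y),\qquad y\in[0,\beta],
$$
applied pointwise. Its Jensen gap equals $\tau$ times the variance, which absorbs sampling error.

The other is value iteration without replacement. Given a batch $W_1,\dots,W_{2N}$, define
$$
\widehat T_I^{\,0}v=v,\qquad
\widehat T_I^{\,h}v=\frac1{|I|}\sum_{i\in I}T_{W_i}\widehat T_{I\setminus\{i\}}^{\,h-1}v,
\qquad \widehat T^{\,h}=\widehat T^{\,h}_{\{1,\dots,2N\}} .
$$
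A simulated context can remember the innovations that produced it, so these are withheld from later steps.

**Algorithm 1: Bisect$(u,\omega)$.**

1. Draw a batch. Set $v_0=0$ and $v_H=\phi(\widehat T^{\,H}0)$.
2. For $h=H/2,H/4,\dots,1$, draw a fresh batch and do the following, in order.
   - For $t=0,2h,\dots,H-2h$, set $v_{t+h}=\phi(\widehat T^{\,h}\phi(v_t))$.
   - For $t=0,2h,\dots,H$, replace $v_t$ by $\phi(\phi(v_t))$.
3. Let $\operatorname{low}(t)$ be the largest power of two dividing $t$, and let $c_t=9\eta\sum_{j=1}^t\operatorname{low}(j)$. Return $\underline v=\max_{0\le t\le H}(v_t-c_t)$.

The second stage raises this estimate in small steps while tracking its Bellman backup.

**Algorithm 2: Raise$(\underline v,u,n)$.**

1. Set $v^{(0)}=\underline v$ and $s=u/n$. With $n$ fresh innovations, set $g^{(0)}=\frac1n\sum_jT_{W_j}\underline v$.
2. For $i=1,\dots,n$, draw a fresh innovation $W_i'$ and set
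$$
v^{(i)}=v^{(i-1)}+s\,\mathbf 1\{g^{(i-1)}>v^{(i-1)}\},\qquad
g^{(i)}=g^{(i-1)}+T_{W_i'}v^{(i)}-T_{W_i'}v^{(i-1)} .
$$
3. Return $v^{(n)}$.

The full algorithm uses
$$
u=\max\{\sqrt\beta,\varepsilon/2\},\qquad
\omega=\frac{\delta\varepsilon}{72\beta^2},\qquad
n=\Big\lceil\frac{960\beta^3}{\varepsilon^2}\log\frac{6S}\delta\Big\rceil . \tag{2}
$$
It runs Bisect, followed by Raise if $\varepsilon\le2\sqrt\beta$.

Each value of the output is a finite computation from the stored samples, although it can take exponential time. For i.i.d. contexts, ordinary empirical value iteration may replace $\widehat T^{\,h}$, and the running time is then polynomial (Appendix A.2.1).

### 3.3 Guarantees

**Proposition 1 (Minimax lower bound).** *Let $\gamma\in[1/2,1)$, $S\ge4$, $\varepsilon\in(0,\beta/96]$ and $\delta\in(0,1/6]$. There is a family with $S$ controlled states, $S-2$ actions and i.i.d. contexts, differing only in $\mu$, on which BVE and BPE each require*
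$$
n_{\rm learn}+m_{\rm query}\ge c\,\frac{\beta^3}{\varepsilon^2}\log\frac S\delta .
$$
*For PE, the same bound holds with $\log(1/\delta)$ in place of $\log(S/\delta)$.*

*Proof sketch.* The first action selects one of $S-2$ branches, each absorbed at a rate near $1/\beta$. The learner must decide whether some unspecified branch has a rate lower by order $\varepsilon/\beta^2$. A second-moment bound on the likelihood ratio gives the claim. See Appendix A.1.

**Theorem 1.** *Assume that $P$, $r$ and $f$ are known. Let $\gamma\in[0,1)$, $\varepsilon\in(0,\beta]$ and $\delta\in(0,1)$. The algorithm above solves BVE and BPE with $m_{\rm query}=0$ and*
$$
n_{\rm learn}\le C\Big(\frac{\beta^3}{\varepsilon^2}
+\min\Big\{\beta^2,\frac{\beta^3}{\varepsilon^2}\Big\}\log^5(2\beta)\Big)\log\frac{2S}\delta . \tag{3}
$$
*In particular, $n_{\rm learn}=O(\beta^3\varepsilon^{-2}\log(2S/\delta))$ for $\varepsilon\le\beta^{1/3}$. For i.i.d. contexts, these guarantees hold simultaneously at all queries.*

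*PE is solved for every $\varepsilon\in(0,\beta]$ with complexity $\big(O(\beta^3\varepsilon^{-2}\log(2/\delta)),0\big)$.*

*Proof sketch.* Up to errors of order $h\eta$, the convexity of $\phi$ gives
$$
\phi(T^hv)\le\widehat T^{\,h}\phi(v),\qquad \phi(\widehat T^{\,h}v)\le T^h\phi(v).
$$
Each round of Bisect therefore splits an approximate inequality $v_{t+2h}\le T^{2h}v_t$ into two of length $h$. After $J$ rounds, we have one-step inequalities for the true operator, and their maximum is a subsolution.

In Raise, each correction has size at most $u/n$. All corrections together have variance at most $u^2/n=\beta/n$, which is no more than the average variance allowed for the initial backup. A total-variance bound valid under every policy then controls the accumulated error. See Appendix A.2.

#### 3.3.1 Multi-step perfect transition lookahead

Take a tabular MDP with known rewards and unknown kernel $P_0$. Let $\Theta_t$ be independent transition tables with law $\bigotimes_{x,a}P_0(\cdot\mid x,a)$. With $\ell$-step lookahead, the agent sees $Z_t=(\Theta_t,\dots,\Theta_{t+\ell-1})$ and moves to $\Theta_t(X_t,A_t)$.

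This is an instance of our model. The innovation is a table, $f$ shifts the window, and $P$ is a lookup in the first table. Theorem 1 gives the following.

**Corollary 1.** *For every $\ell\ge1$, PE, BVE and BPE with $\ell$-step lookahead are solved with no query samples and a number of offline tables bounded by (3).*

In our normalization, Theorem 2 of Pla et al. (2026b) uses $\widetilde O(\ell S|\mathcal A|\beta^6/\varepsilon^2)$ tables. The analysis of their regret bound gives $\widetilde O_\ell(S|\mathcal A|\beta^3/\varepsilon^2+S^2|\mathcal A|\beta^2)$. Their planner runs in polynomial time for fixed $\ell$ and succeeds at all windows simultaneously, whereas Corollary 1 is pointwise and counts only samples. A union bound over the $S^{\ell S|\mathcal A|}$ windows makes our guarantee simultaneous with $\widetilde O(\ell S|\mathcal A|\beta^3/\varepsilon^2)$ tables.

## 4 Learning the Innovation Distribution and the Dynamics

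We now let $P$ be unknown. For PE, reusing the transition tables of Pla et al. (2026a) in plain rollouts removes the extra logarithms from their Theorem 2.

**Proposition 2.** *For i.i.d. contexts, $\varepsilon\in(0,\beta]$ and $L=\log(2/\delta)$, PE is solved with either of the complexities*
$$
\Big(C\frac{S\beta^3L}{\varepsilon^2},\;C\frac{\beta^2L}{\varepsilon^2}\Big),
\qquad\Big(0,\;C\frac{\beta^3L}{\varepsilon^2}\Big).
$$

Pla et al. (2026a, Appendix C.1.1) prove the following for $\gamma\ge1/2$, $S\ge4$, $\varepsilon<\beta/24$ and $\delta\le1/12$. Any PE budgets valid for all finite context spaces satisfy
$$
m_{\rm query}\ge c\beta^2/\varepsilon^2,\qquad n_{\rm learn}+Sm_{\rm query}\ge cS\beta^3/\varepsilon^2 .
$$
At constant confidence, every feasible pair thus dominates a constant multiple of one of our two pairs. This determines the whole PE tradeoff.

**Corollary 2.** *Allow correlated contexts, and suppose that $P$ depends on $z$ only through a known label $\chi(z)$ taking $D$ values. Put $S'=S|\mathcal A|D$. Then BVE and BPE are solved with $m_{\rm query}=0$ and an offline budget equal to $S'+1$ times the bound (3), with $S$ replaced by $S'$.*

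Rewards may still depend arbitrarily on the context. With a single context and $\varepsilon\le\beta^{1/3}$, this recovers the tabular upper bound of Zurek and Chen (2026). Both results of this section are proved in Appendix B.

## 5 Conclusion

When the context follows a known recursion, its memory does not increase the minimax sample complexity of control with known dynamics. In the range common to Proposition 1 and $\varepsilon\le\beta^{1/3}$, that complexity is $\Theta(\beta^3\varepsilon^{-2}\log(S/\delta))$. For coarser accuracies, a gap of at most $\log^5(2\beta)$ remains. Closing it is open, as is finding efficient implementations for particular recursions.

## Appendix A. Proofs: $\mu$ unknown, $P$ known

### A.1 Lower bounds

*Proof of Proposition 1.* Let $M=S-3$. The states are a root, branches $y_0,\dots,y_M$ and an absorbing sink. The reward is one on the branches and zero elsewhere. At the root, action $a\in\{0,\dots,M\}$ leads to $y_a$.

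A context is a vector $(z_0,\dots,z_M)$ of independent bits with means $\theta_a$. Whatever the action, branch $y_a$ moves to the sink if $z_a=1$ and stays put otherwise. Root action $a$ therefore has value $\gamma/(1-\gamma+\gamma\theta_a)$. On $[0,1/\beta]$, the derivative of this expression is at most $-\beta^2/16$. Lowering $\theta_a$ by $\Delta=48\varepsilon/\beta^2\le1/(2\beta)$ thus gains at least $3\varepsilon$.

Under $\mu_0$, take $\theta_0=1/\beta-\Delta$ and $\theta_a=1/\beta$ for $a\ge1$. For $1\le i\le M$, obtain $\mu_i$ from $\mu_0$ by setting $\theta_i=1/\beta-2\Delta$.

Fix a query at the root. For BPE, let $E$ be the event that the answer is not action $0$. For BVE, let $E$ be the event that the answer exceeds the optimal value under $\mu_0$ by more than $\varepsilon$. In both cases,
$$
\mathbb P_0(E)\le\delta,\qquad \mathbb P_i(E)\ge1-\delta\quad(1\le i\le M).
$$
The event depends only on $n=n_{\rm learn}+m_{\rm query}$ context samples and independent internal randomness.

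Let $L_i$ be the likelihood ratio of $\mu_i^{\otimes n}$ to $\mu_0^{\otimes n}$. These ratios involve different coordinates, so they are independent under $\mu_0$. Moreover,
$$
\mathbb E_0L_i^2=\Big(1+\frac{4\Delta^2}{\beta^{-1}(1-\beta^{-1})}\Big)^n\le e^{8\beta\Delta^2n}.
$$
With $\bar L=\frac1M\sum_iL_i$, Cauchy–Schwarz gives
$$
\tfrac49\le(1-2\delta)^2\le\big(\mathbb E_0[(\bar L-1)\mathbf 1_E]\big)^2\le\frac\delta M\,e^{8\beta\Delta^2n}.
$$
Since $M\ge S/4$ and $S/\delta\ge24$, we obtain
$$
8\beta\Delta^2n\ge\log\frac S{9\delta}\ge0.3\log\frac S\delta ,
$$
which is the claim. For PE, evaluate the policy that plays action $1$, and apply the argument for BVE to $\mu_0$ and $\mu_1$ alone. ∎

### A.2 Upper bounds

We use two elementary facts. If $Y\in[0,\beta]$ and $|\lambda|\le1/\beta$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
$$
\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2\operatorname{Var}Y}. \tag{4}
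$$
If $M\ge1$ and $\mathbb P(\xi>t)\le Me^{-t}$ for all $t\ge0$, comparison with an exponential variable gives
$$
\|\xi_+\|_{L^k}\le\log M+k\qquad(k\ge1). \tag{5}
$$

The operators $T_w$ and $T$ are monotone and preserve the range $[0,\beta]$. They also satisfy $T_w(v+c)=T_wv+\gamma c$ for constants $c$.

#### A.2.1 The bisection stage

For a bounded random function $g$ on $\mathcal X\times\mathcal Z$, define
$$
\|g\|_+=\sup_z\big\|\max_xg(x,z)_+\big\|_{L^p},
$$
where the $L^p$ norm is over the algorithm's samples. The supremum over $z$ is outside that norm. The functional is monotone and subadditive. If $\|g\|_+\le d$, Markov's inequality gives, for every fixed $z$,
$$
\mathbb P\big(\max_xg(x,z)>3d\big)\le3^{-p}. \tag{6}
$$

For any bounded $v,v'$ we have
$$
\max_x(T_wv-T_wv')_+(x,z)\le\gamma\max_x(v-v')_+(x,f(z,w)). \tag{7}
$$
Consequently, for random $v,v'$,
$$
\|Tv-Tv'\|_+\le\|v-v'\|_+,\qquad \|T_Wv-T_Wv'\|_+\le\|v-v'\|_+ . \tag{8}
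$$
The first bound follows from Minkowski's inequality. The second requires $W$ to be independent of $(v,v')$, and follows by conditioning on $W$.

**The convex map.** Since $\tau\beta\le1/8$, the slope of $\phi$ lies in $[1/2,1]$. Hence $\|\phi(v)-\phi(v')\|_+\le\|v-v'\|_+$. Also $\phi(0)=0$, and
$$
y-\tau\beta^2\le\phi(y)\le y,\qquad \mathbb E\phi(Y)=\phi(\mathbb EY)+\tau\operatorname{Var}Y. \tag{9}
$$
Let $v$ take values in $[0,\beta]$. Then $q_v$ is a convex combination of $\beta r$, with weight $1-\gamma$, and of values of $v$. Jensen's inequality and $\phi(\beta r)\le\beta r$ give $\phi(q_v)\le q_{\phi(v)}$. Maximizing, averaging and iterating, we obtain
$$
\phi(T_wv)\le T_w\phi(v),\qquad \phi(T^hv)\le T^h\phi(v). \tag{10}
$$

**Lemma 1 (Block estimates).** *Let $v$ take values in $[0,\beta]$ and be independent of the batch. For $h\le N$,*
$$
\|\phi(T^hv)-\widehat T^{\,h}\phi(v)\|_+\le h\eta,\qquad
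\|\phi(\widehat T^{\,h}v)-T^h\phi(v)\|_+\le2h\eta .
$$

*Proof.* By conditioning, we may take $v$ deterministic.

*One step.* Let $a$ be a deterministic function with values in $[0,\beta]$, and let $|I|=m\ge N$. Put $Y_i=T_{W_i}a$, and let a bar denote the average over $i\in I$. We claim that
$$
\|\phi(\mathbb EY)-\overline{\phi(Y)}\|_+\le\eta,\qquad
\|\phi(\bar Y)-\mathbb E\phi(Y)\|_+\le\eta. \tag{11}
$$
Fix $(x,z)$ and write $\sigma^2=\operatorname{Var}Y$. By (9), the first difference equals $D_1=\mathbb E\phi(Y)-\overline{\phi(Y)}-\tau\sigma^2$. The second equals $\phi(\bar Y)-\phi(\mathbb EY)-\tau\sigma^2$, whose positive part is at most that of $D_2=\bar Y-\mathbb EY-\tau\sigma^2$.

Since $\operatorname{Var}\phi(Y)\le\sigma^2$, inequality (4) gives $\mathbb Ee^{m\tau D_j}\le1$ for $j=1,2$. A union bound over $x$ and (5) bound both quantities in (11) by $(\log S+p)/(m\tau)\le\eta$.

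We now induct on $h$, over all index sets with $|I|\ge N+h$. The case $h=0$ is trivial.

*First inequality.* Take $a=T^{h-1}v$. By (10),
$$
\phi(T^hv)-\widehat T_I^{\,h}\phi(v)
\le\big(\phi(\mathbb EY)-\overline{\phi(Y)}\big)
+\frac1m\sum_{i\in I}\Big(T_{W_i}\phi(a)-T_{W_i}\widehat T_{I\setminus\{i\}}^{\,h-1}\phi(v)\Big).
$$
The first term contributes at most $\eta$. In the $i$-th summand, both arguments of $T_{W_i}$ are independent of $W_i$. By (8) and induction, each summand contributes at most $(h-1)\eta$.

*Second inequality.* Let $\psi(y)=\phi^{-1}(\min\{y,\phi(\beta)\})$ for $y\ge0$. This map is nondecreasing and 2-Lipschitz, with $\psi(\phi(y))=y$ and $\phi(\psi(y))\le y$. Put $a_h=\psi(T^h\phi(v))$, so that $a_0=v$. Since $\phi(a_h)\le T^h\phi(v)$, it suffices to prove by induction that
$$
\|\widehat T_I^{\,h}v-a_h\|_+\le2h\eta .
$$
Take $a=a_{h-1}$. By (10), $\mathbb E\phi(Y)\le T\phi(a_{h-1})\le T^h\phi(v)$. Therefore
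$$
\bar Y-a_h\le\psi(\phi(\bar Y))-\psi(\mathbb E\phi(Y))\le2\big(\phi(\bar Y)-\mathbb E\phi(Y)\big)_+ ,
$$
and (11) gives $\|\bar Y-a_h\|_+\le2\eta$. The remainder is
$$
\widehat T_I^{\,h}v-\bar Y=\frac1m\sum_{i\in I}\Big(T_{W_i}\widehat T_{I\setminus\{i\}}^{\,h-1}v-T_{W_i}a_{h-1}\Big),
$$
which contributes at most $2(h-1)\eta$ by (8) and induction. ∎

Deleting the index $i$ served only to justify (8). For i.i.d. contexts, no function produced by the algorithm depends on $z$, so (7) gives (8) without independence. The lemma then also holds for the $h$-th power of the ordinary empirical operator.

**Lemma 2 (Subsolution).** *Call a context $z$ good if, for every $x$, the output of Bisect satisfies*
$$
U-u\le\underline v\le U\quad\text{and}\quad\underline v\le T\underline v\qquad\text{at }(x,z).
$$
*Each fixed $z$ is good with probability at least $1-\omega$. The output always lies in $[0,\beta]$, and the number of samples is at most $C\beta^3u^{-2}\log^4(2\beta)\log(2S\beta/\omega)$.*

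*Proof.* When the current spacing is $h$, call $\|v_t-T^hv_{t-h}\|_+$ the defect at $t$. Write $\phi^k$ for the $k$-fold composition. After step 1, Lemma 1 bounds the defect at $H$ by $2H\eta$ and gives $\|\phi^2(T^H0)-v_H\|_+\le H\eta$.

*One round.* Consider the round that creates spacing $h$, and mark its outputs with primes. Its batch is independent of its inputs. At a new midpoint, Lemma 1 applied to $\phi(v_t)$ gives
$$
\|v'_{t+h}-T^hv'_t\|_+=\|\phi(\widehat T^{\,h}\phi(v_t))-T^h\phi^2(v_t)\|_+\le2h\eta .
$$
At an old point, (10) gives $\phi^2(T^{2h}v_t)\le T^h\phi^2(T^hv_t)$. Using (8), we get
$$
\begin{aligned}
\|v'_{t+2h}-T^hv'_{t+h}\|_+
&\le\|\phi^2(v_{t+2h})-\phi^2(T^{2h}v_t)\|_+ +\|\phi^2(T^hv_t)-v'_{t+h}\|_+\\
&\le\|v_{t+2h}-T^{2h}v_t\|_+ +\|\phi(T^hv_t)-\widehat T^{\,h}\phi(v_t)\|_+ .
\end{aligned}
$$
By Lemma 1, an existing defect thus grows by at most $h\eta$.

*All rounds.* The point $t$ is created at spacing $\operatorname{low}(t)$, and the later spacings sum to less than $\operatorname{low}(t)$. At the end, $v_0=0$ and, for $1\le t\le H$,
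$$
\|v_t-Tv_{t-1}\|_+\le3\eta\operatorname{low}(t)=\frac{c_t-c_{t-1}}3 .
$$
Telescoping with (8) gives $\|v_t-T^t0\|_+\le c_t/3$. Since $v_H$ is only composed with $\phi^2$ in each round, we also have $\|\phi^{2J+2}(T^H0)-v_H\|_+\le H\eta$.

*The output.* Fix $z$. By (6), except with probability $(2H+1)3^{-p}\le\omega$, the following hold at $(x,z)$ for all $x$ and $1\le t\le H$:
$$
v_t-c_t\le Tv_{t-1}-c_{t-1},\qquad v_t-c_t\le T^t0,\qquad v_H\ge\phi^{2J+2}(T^H0)-3H\eta .
$$
By definition, $v_{t-1}-c_{t-1}\le\underline v$ everywhere. Hence $Tv_{t-1}-c_{t-1}\le T(v_{t-1}-c_{t-1})\le T\underline v$. Together with $0\le T\underline v$, the first inequality yields $\underline v\le T\underline v$. The second yields $\underline v\le U$.

Finally, $\sum_{t=1}^H\operatorname{low}(t)=H(J/2+1)$, so $c_H+3H\eta\le12(J+1)H\eta=u/2$. By the third inequality and (9),
$$
\underline v\ge v_H-c_H\ge U-\gamma^H\beta-(2J+2)\tau\beta^2-\frac u2\ge U-u .
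$$

The algorithm draws $2N(J+1)$ samples. Substituting $H\le2\beta\log(4\beta)$ and $J=O(\log(2\beta))$ gives the stated count. ∎

#### A.2.2 Best-value estimation and best-policy extraction

For a policy $\pi$, let $T^\pi v(x,z)=\mathbb E\,q_v(x,\pi(x,Z'),Z')$, where $Z'=f(z,W)$. Write $\gamma\bar P^\pi$ for its linear part and $U^\pi\le U$ for its fixed point. Then $V^\pi(x,z)=q_{U^\pi}(x,\pi(x,z),z)$. Let $K$ be the context kernel, and define
$$
\mathcal R_\pi=\sum_{t\ge0}(\gamma\bar P^\pi)^t,\qquad \mathcal R=\sum_{t\ge0}(\gamma K)^t .
$$
Contexts are exogenous, so **$\mathcal R_\pi$ agrees with $\mathcal R$ on functions of $z$ alone, for every $\pi$.**

Fix the queried context $z$. Let $v$ be the final output and $\widehat\Pi$ its greedy policy (1). It suffices to prove that, with probability at least $1-\delta$,
$$
U-v\le\varepsilon/2\quad\text{and}\quad v-U^{\widehat\Pi}\le\varepsilon/2\qquad\text{on }\mathcal X\times\{z\}. \tag{12}
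$$
Indeed, (12) gives $V^\star-\varepsilon/2\le\widehat{\mathcal V}^\star\le V^{\widehat\Pi}+\varepsilon/2$ at every $(x,z)$, which implies both objectives. We will use the identity
$$
v-U^{\widehat\Pi}=\mathcal R_{\widehat\Pi}(v-Tv), \tag{13}
$$
which follows from $T^{\widehat\Pi}v=Tv$.

**Contexts that are not good.** Let $b$ be their indicator. By Lemma 2, $\mathbb E\,\mathcal Rb(z)\le\beta\omega$. By Markov's inequality and (2), with probability at least $1-\delta/3$,
$$
\mathcal Rb(z)\le\frac{\varepsilon}{24\beta}. \tag{14}
$$

**The case $\varepsilon>2\sqrt\beta$.** Here $v=\underline v$ and $u=\varepsilon/2$. On (14), we have $b(z)\le\mathcal Rb(z)<1$, so $z$ is good and the first half of (12) holds. The second half follows from (13), (14) and $\underline v-T\underline v\le\beta b$.

From now on, $\varepsilon\le2\sqrt\beta$, $u=\sqrt\beta$ and $v=v^{(n)}$. Put $\zeta=g^{(n)}-Tv$ and $\rho=s+|\zeta|$, and let $\pi^\star$ be greedy for $U$.

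**Lemma 3 (Residual of Raise).** *For every realization of the samples,*
$$
U-v\le\mathcal R_{\pi^\star}(\rho+\beta b),\qquad
v-U^{\widehat\Pi}\le\mathcal R_{\widehat\Pi}(\rho+\beta b).
$$

*Proof.* Each increment of $v^{(i)}$ lies in $[0,s]$, and hence so does each increment of $g^{(i)}$. Fix a coordinate and put $e_i=g^{(i)}-v^{(i)}$. There are two cases at each step:

- If $e_{i-1}\le0$, the coordinate pauses, and $e_{i-1}\le e_i\le s$.
- If $e_{i-1}>0$, the coordinate moves, and $-s\le e_i\le e_{i-1}$.

Thus $e_n\le s$ if it ever pauses, and $e_n\ge-s$ if it ever moves.

If it ever pauses, then $Tv-v\le\rho$, so $U-v\le\gamma\bar P^{\pi^\star}(U-v)+\rho$. If it never pauses, then $v=\underline v+u$ there, so $U-v\le\beta b$. In both cases,
$$
(U-v)_+\le\gamma\bar P^{\pi^\star}(U-v)_+ +\rho+\beta b .
$$
Iterating proves the first claim.

If it ever moves, then $v-Tv\le\rho$. If it never moves, then $v-Tv\le\underline v-T\underline v\le\beta b$, because $v\ge\underline v$ everywhere. The second claim follows from (13). ∎

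The next lemma is a form of the total-variance bound of Azar et al. (2013). Pla et al. (2026a) prove a related bound under arbitrary policies.

**Lemma 4 (Accumulated variance).** *Let $\sigma_\star^2=\operatorname{Var}_W(T_WU)$. Then $\mathcal R_\pi\sigma_\star^2\le\beta^2$ for every policy $\pi$.*

*Proof.* Put $F=\beta-U\ge0$. For any $(x,a,z')$,
$$
0\le\beta-V^\star(x,z')\le\beta-q_U(x,a,z')
=(1-\gamma)\,\beta(1-r)+\gamma\sum_{x'}P(x'\mid x,a,z')F(x',z').
$$
Square this inequality and use convexity on the right. Then take $z'=f(z,W)$ and $a=\pi(x,z')$, and average over $W$. This gives
$$
\sigma_\star^2+F^2\le\beta+\gamma\bar P^\pi F^2 .
$$
Applying $\mathcal R_\pi$ yields $\mathcal R_\pi\sigma_\star^2\le\beta^2-F^2$. ∎

**Concentration.** Let $\sigma_0^2=\operatorname{Var}_W(T_W\underline v)$, with $\underline v$ held fixed, and let $\lambda=\varepsilon/(40\beta^2)\le1/\beta$. We have
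$$
\zeta=(g^{(0)}-T\underline v)+\sum_{i=1}^n\Big[\big(T_{W_i'}v^{(i)}-T_{W_i'}v^{(i-1)}\big)-\big(Tv^{(i)}-Tv^{(i-1)}\big)\Big].
$$
The function $v^{(i)}$ is determined before $W_i'$ is drawn. At each coordinate, the summands are therefore martingale differences with conditional range of length at most $s=u/n$. Hoeffding's lemma for the sum and (4) for the first term give
$$
\mathbb E\big[e^{\pm\lambda n\zeta}\mid\underline v\big]\le e^{\lambda^2n(\sigma_0^2+u^2)} .
$$
Define a random function of the context by
$$
\xi=\max_x\big(\lambda n|\zeta|-\lambda^2n(\sigma_0^2+u^2)\big)_+ .
$$
At each fixed context, $\mathbb P(\xi>t)\le2Se^{-t}$.

Take $k=\log(3/\delta)\ge1$. By (5) and Minkowski's inequality, $\|\mathcal R\xi(z)\|_{L^k}\le\beta\log(6S/\delta)$. Hence, with probability at least $1-\delta/3$,
$$
\mathcal R\xi(z)\le3\beta\log(6S/\delta). \tag{15}
$$

**Error propagation.** We have $|\underline v-U|\le u$ at good contexts and $|\underline v-U|\le\beta$ elsewhere. By (7), applied in both directions,
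$$
\sigma_0^2\le2\sigma_\star^2+2u^2+2\gamma\beta^2Kb .
$$
It follows that
$$
\rho\le s+\lambda\big(2\sigma_\star^2+3u^2+2\gamma\beta^2Kb\big)+\frac\xi{\lambda n}.
$$
Apply $\mathcal R_\pi$, using Lemma 4, $u^2=\beta$, $\lambda\beta\le1$ and $\gamma\mathcal RKb\le\mathcal Rb$. Simultaneously for all $\pi$ and $x$,
$$
\mathcal R_\pi(\rho+\beta b)(x,z)\le\frac{\beta^{3/2}}n+5\lambda\beta^2+3\beta\,\mathcal Rb(z)+\frac{\mathcal R\xi(z)}{\lambda n}.
$$
On (14) and (15), the choices (2) make each of the four terms at most $\varepsilon/8$. The bound covers every policy, including the data-dependent $\widehat\Pi$. Lemma 3 now proves (12).

For i.i.d. contexts, $b$ and $\xi$ do not depend on $z$. The same event then serves all queries.

**Sample count.** Raise uses $2n$ samples. By Lemma 2 and (2), Bisect uses at most
$$
C\min\Big\{\beta^2,\frac{\beta^3}{\varepsilon^2}\Big\}\log^4(2\beta)\Big(\log\frac{2S}\delta+\log(2\beta)+\log_+\frac1\varepsilon\Big).
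$$
The last logarithm is nonzero only for $\varepsilon<1$, where its contribution is $O(\beta^3/\varepsilon^2)$. This proves (3). For $\varepsilon\le\beta^{1/3}$, we have $\beta^2\log^5(2\beta)\le C\beta^{7/3}\le C\beta^3/\varepsilon^2$. The BVE and BPE parts of Theorem 1 follow. ∎

#### A.2.3 Policy evaluation

We use standard rollouts on stored randomness, as in Ng and Jordan (2000). Put $M=\lceil4\beta^2\varepsilon^{-2}\log(4/\delta)\rceil$, and store $n'=\lceil2M\beta\rceil$ innovations offline.

Given $(x,z)$, simulate $M$ trajectories of $\pi$, using each stored innovation at most once. Stop each trajectory at an independent time $G$ with $\mathbb P(G=t)=\gamma^t/\beta$, and record $\beta r(X_G,A_G,Z_G)$. Return the average of the records, or zero if the innovations run out.

With an unlimited supply, the records are independent, lie in $[0,\beta]$ and have mean $V^\pi(x,z)$. By Hoeffding's inequality, the error exceeds $\varepsilon$ with probability at most $\delta/2$. By Chernoff's bound, the supply runs out with probability at most
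$$
\mathbb P\big(\mathrm{Bin}(n',1/\beta)<M\big)\le e^{-M/4}\le\delta/4 .
$$
This completes the proof of Theorem 1. ∎

## Appendix B. Proofs: $\mu$ and $P$ unknown

*Proof of Proposition 2.* Running the procedure of Appendix A.2.3 entirely at query time costs at most $2n'$ calls. This gives the second pair.

For the first pair, store $n'$ independent tables offline. Each consists of a context $Z\sim\mu$ and one draw from $P(\cdot\mid x,\pi(x,Z),Z)$ for every $x$. This costs $(S+1)n'$ calls. At the query, draw the first transition of each trajectory afresh, using at most $M$ calls. At each later time, read the context and the successor from the next unused table. The trajectories have the same joint law as in Appendix A.2.3, so that analysis applies. ∎

*Proof of Corollary 2.* We build an auxiliary model with known dynamics. Its controlled state is a triple $k\in\mathcal X\times\mathcal A\times\{1,\dots,D\}$. Its context is a pair $(z,\theta)$, where the table $\theta$ assigns a successor in $\mathcal X$ to each triple. Action $a$ earns $r(\theta(k),a,z)$ and leads to the triple $(\theta(k),a,\chi(z))$.

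An innovation is a pair $(W,\Theta)$, where $W\sim\mu$ and $\Theta$ is an independent table sampled from $P$. It costs $S'+1$ calls, and the next context is $(f(z,W),\Theta)$.

The process $(\theta_t(k_t),Z_t)$ has the rewards and transitions of the original model. In particular, $V^\star(\theta(k),z)$ solves the auxiliary Bellman equation and is the auxiliary optimal value.

The context recursion ignores the old table, so the function $v$ produced by our algorithm does not depend on $\theta$. The answers (1) therefore depend only on $(\theta(k),z)$. They define a value estimate and a stationary policy for the original model, with the same errors. Theorem 1, applied at any auxiliary query with $\theta(k)=x$, gives the result. ∎
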